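\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Learning the Kernel Removes the Saturation Effect,\\ Even Without a Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
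\maketitle

\begin{abstract}
Kernel ridge regression (KRR) with a fixed kernel of finite smoothness saturates: beyond a certain level, a smoother target no longer yields a faster rate. We study the estimator obtained by minimizing the KRR objective over the kernel as well, among all mixtures of Gaussian kernels. For noisy data on a closed $d$-dimensional manifold, we prove that it attains the minimax rate $n^{-2s/(2s+d)}$ for every smoothness $s>0$, with no logarithmic loss. The estimator is not told $s$, $d$, the manifold or the noise level, and the result holds even when the ridge parameter is zero. Hence the interpolant of smallest norm among all these kernels, which has no tuning parameter, is minimax adaptive in fixed dimension.
\end{abstract}

\section{Introduction}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from an unknown distribution on $\X\times\R$. Write $\mu$ for the law of the inputs and $f^*(x)=\E[y\mid x]$ for the regression function. An estimator $\hat f$ is judged by its generalization error $\norm{\hat f-f^*}_{L^2(\mu)}^2$. Given a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\h_k$, kernel ridge regression (KRR) solves
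\begin{equation}\label{eq:krr}
\min_{f\in\h_k}\ \frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda\norm{f}_{\h_k}^2 .
\end{equation}

The kernel limits what this method can achieve. When its eigenvalues decay like $i^{-1/\beta}$, \citet{lzl} proved that no sequence of ridge parameters brings the error below the order $n^{-2/(2+\beta)}$, however smooth the nonzero target is. This is the saturation effect. The usual remedy is to replace the ridge penalty by another filter, whose parameter must again be matched to the unknown smoothness. The theorem concerns a kernel fixed in advance, so one may ask whether the objective \eqref{eq:krr} can pass the barrier by itself if it is allowed to choose its kernel.

We answer this for a classical formulation of kernel learning, in which \eqref{eq:krr} is minimized jointly over $f$ and over all radial kernels with $k(x,x)=1$. There are reasons to expect failure. The class contains arbitrarily rough and arbitrarily narrow kernels, and the kernel is selected on the training data, with no validation set and no penalty on its complexity.

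We prove that the estimator is nevertheless minimax optimal for every Sobolev smoothness. The ridge parameter needs no tuning: every $\lambda\in[0,1/n]$ works. At $\lambda=0$ the estimator is
\begin{equation}\label{eq:interp}
\operatorname*{arg\,min}_{k\ \mathrm{radial},\ f\in\h_k}\norm{f}_{\h_k}
\qquad\text{subject to}\qquad f(x_i)=y_i,\quad i=1,\dots,n .
\end{equation}
This function fits the noisy labels exactly. Norm minimization alone makes it separate the noise from the signal and smooth the signal by the right amount.

\subsection{Related work}

\paragraph{Saturation.}
Upper bounds for KRR and for filters of higher qualification are due to \citet{cdv} and \citet{bpr}, and the lower bound for KRR is due to \citet{lzl}. Saturation has since been established in large dimensions \citep{lu} and for noiseless data \citep{long,wenzel}. In all these works the kernel is prescribed.

\paragraph{Learning the kernel.}
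Minimizing a regularized objective over a convex set of kernels goes back to \citet{lanckriet}, who also noted that adding the identity matrix to the set lets the method select its own ridge. The formulation with a continuum of Gaussians and its optimality conditions come from \citet{mp} and \citet{amp}. The closest statistical results are those of \citet{yz}, \citet{yc} and \citet{mpwz}. They need a tuned positive ridge and, to our knowledge, give no rate faster than $n^{-1/2}$. \citet{ky} obtain fast rates for finite dictionaries, with additional penalties calibrated to each kernel.

A single Gaussian kernel also avoids saturation if its bandwidth and ridge are chosen by validation \citep{es}, or if its bandwidth is given a suitable prior \citep{vv}. Those procedures contain an explicit model selection step, and their guarantees lose a logarithmic factor or an arbitrarily small power of $n$.

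\paragraph{Interpolation in fixed dimension.}
Minimum-norm interpolation of noisy data is inconsistent for the Laplace kernel, even with a data-dependent bandwidth \citep{rz}. Negative results are also known for other Sobolev kernels \citep{buchholz,lzl2} and, under a universality ansatz, for Gaussian kernels of varying bandwidth \citep{mvs}. Rate-optimal interpolants have been built by design: from singular smoothing kernels \citep{brt}, with an aggregation step for adaptivity \citep{cst}, and by adding to a smooth kernel a narrow spike whose height is tuned like a ridge \citep{haas}. In \eqref{eq:interp}, neither a spike nor an amount of smoothing is supplied.

\paragraph{Ideas used.}
Our guiding picture is blockwise shrinkage \citep[Chapter 3]{tsybakov}; see Section~\ref{sec:toy}. The fact that penalties of $\ell^1$ type across scales can avoid saturation is known for wavelet norms in inverse problems \citep{hm}. There the scales are orthogonal and a regularization parameter is chosen according to the noise level. Here the scales overlap, and at $\lambda=0$ the noise has no margin below the threshold.

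\paragraph{Notation.}
We write $X=(x_1,\dots,x_n)$, $\y=(y_1,\dots,y_n)'$ and $f[X]=(f(x_1),\dots,f(x_n))'$. The noise vector is $\xi=\y-f^*[X]$, and $|\cdot|$ is the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$, of $\lambda$ and of the bandwidth; $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Brief review of saturation and kernel learning}

\subsection{The saturation effect for a fixed kernel}

Let $T$ be the integral operator of $k$ on $L^2(\mu)$, and let $[\h]^\alpha$ be the range of $T^{\alpha/2}$. Suppose that the eigenvalues of $T$ are of order $i^{-1/\beta}$ with $0<\beta<1$. The minimax rate over a ball of $[\h]^\alpha$, $\alpha\ge1$, is then $n^{-\alpha/(\alpha+\beta)}$. Tuned KRR attains it for $\alpha\le2$ and cannot attain it for $\alpha>2$.

\begin{prop}[{\citealp[Theorem 3.1]{lzl}}]\label{prop:sat}
Suppose in addition that $k$ is H\"older continuous on a compact set, that the conditional noise variance is bounded below, and that $0\ne f^*\in[\h]^\alpha$ with $\alpha\ge2$. For every sequence $\lambda(n)\to0$, the solution $\hat f^{\mathrm{KRR}}$ of \eqref{eq:krr} satisfies
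\[
\E\big[\norm{\hat f^{\mathrm{KRR}}-f^*}_{L^2(\mu)}^2\,\big|\,X\big]=\Omega_{\mathbb P}\big(n^{-\frac2{2+\beta}}\big).
\]
\end{prop}

\subsection{Learning a radial kernel}

For $x,x'\in\R^D$ and a bandwidth $0<h<\infty$, put
\[
k_h(x,x')=\exp(-|x-x'|^2/h^2).
\]
We add the limits $k_0(x,x')=\mathbf 1\{x=x'\}$ and $k_\infty=1$. For a probability measure $w$ on $[0,\infty]$, let $k_w=\int k_h\dd w(h)$. By a theorem of \citet{schoenberg}, the mixtures with $w(\{0\})=0$ are exactly the continuous radial kernels with unit diagonal that are positive definite in every dimension. They include the Laplace, Mat\'ern and rational quadratic kernels of every bandwidth. Allowing $h=0$ makes the class compact.

Write $K_h$ and $K_w$ for the $n\times n$ kernel matrices. For $k=k_w$ and $\lambda>0$, the minimum in \eqref{eq:krr} equals $\lambda\y'(K_w+n\lambda I)^{-1}\y$. The smallest squared norm of an interpolant is $\y'K_w^{-1}\y$. For every $\lambda\ge0$, \emph{KRR with a learned kernel} is therefore
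\begin{equation}\label{eq:est}
\hat w\in\operatorname*{arg\,min}_{w}\ \y'(K_w+n\lambda I)^{-1}\y,\qquad
\hat a=(K_{\hat w}+n\lambda I)^{-1}\y,\qquad
\hat f_\lambda=\sum_{i=1}^n\hat a_i\,k_{\hat w}(x_i,\cdot).
\end{equation}
We read the objective as $\sup_a\{2a'\y-a'(K_w+n\lambda I)a\}$. It is convex and lower semicontinuous in $w$, so a minimizer exists. For distinct inputs, $K_w$ can be singular only when $w=\delta_\infty$. At $\lambda=0$ this choice has a finite objective only if all labels are equal, and $\hat f_0$ is then that constant.

\section{Main Results}

Our assumptions involve one constant $A\ge1$.

\begin{assumption}[Design]\label{as:design}
The set $\X$ is a compact, connected, $d$-dimensional $C^\infty$ submanifold of $\R^D$ without boundary, with $d\ge1$. The density of $\mu$ with respect to the volume measure takes values in $[1/A,A]$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
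We have $\E\,\xi_1^2\ge1/A$, and $\E[\xi_1^4\mid x_1]\le A$ almost surely.
\end{assumption}

The density need not be continuous. The noise may be heteroscedastic or discrete, so noisy binary labels are covered.

Let $(e_i)$ be an orthonormal basis of $L^2(\vol)$ made of eigenfunctions of the Laplace--Beltrami operator, with $-\Delta e_i=\omega_i^2e_i$ and $\omega_i\ge0$. Let $\Pi_J$ be the orthogonal projection onto $\Pol_J=\operatorname{span}\{e_i:\omega_i\le J\}$.

\begin{assumption}[Smoothness]\label{as:smooth}
For some $s>0$, we have $\norm{f^*}_{L^2(\vol)}\le A$ and $\norm{f^*-\Pi_Jf^*}_{L^2(\vol)}\le AJ^{-s}$ for all $J\ge1$.
\end{assumption}

This is a ball of the Besov space $B^s_{2,\infty}(\X)$, and it contains a ball of the Sobolev space $H^s(\X)$. Under Gaussian noise, no estimator beats the rate $n^{-2s/(2s+d)}$ uniformly over it, by the classical lower bound \citep{stone,tsybakov} applied in one chart.

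\begin{theorem}[No saturation and no tuning]\label{thm:main}
Let Assumptions \ref{as:design}--\ref{as:smooth} hold. Put $\lambda_n=n^{-1/2}$ if $s>d/2$, and $\lambda_n=n^{-1}$ otherwise. For every $\delta\in(0,1)$ there are $C$ and $n_0$, depending only on $(\X,A,s,\delta)$, such that the following holds for $n\ge n_0$ with probability at least $1-\delta$. For all $\lambda\in[0,\lambda_n]$ and all minimizers $\hat w$ in \eqref{eq:est},
\begin{equation}\label{eq:main}
\norm{\hat f_\lambda-f^*}_{L^2(\mu)}^2\le Cn^{-\frac{2s}{2s+d}}
\qquad\text{and}\qquad
\Big|\frac{\hat a}{|\hat a|}-\frac{\xi}{|\xi|}\Big|^2\le Cn^{-\frac{2s}{2s+d}} .
\end{equation}
In particular, the interpolant $\hat f_0$ attains the minimax rate for every $s>0$.
\end{theorem}

The second inequality says that the coefficient vector of the estimator recovers the direction of the noise. The first can be compared directly with Proposition~\ref{prop:sat}.

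\begin{corollary}
Let $\mu$ be uniform on $\mathbb S^d$, and let Assumption~\ref{as:noise} hold. Let $k$ be an inner-product kernel whose eigenvalue on spherical harmonics of degree $\ell$ is of order $(1+\ell)^{-d/\beta}$. For every $\alpha>0$ and every $f^*\in[\h]^\alpha$,
\[
\norm{\hat f_0-f^*}_{L^2(\mu)}^2=O_{\mathbb P}\big(n^{-\frac{\alpha}{\alpha+\beta}}\big).
\]
\end{corollary}

\begin{proof}
Here $[\h]^\alpha=H^s(\mathbb S^d)$ with $s=\alpha d/(2\beta)$, and $2s/(2s+d)=\alpha/(\alpha+\beta)$.
\end{proof}

So for $\alpha>2$ and $f^*\neq0$, the untuned interpolant is faster by a power of $n$ than the lower bound of Proposition~\ref{prop:sat} for KRR with the kernel $k$.

\begin{remark}
The estimator uses only the labels and the Euclidean distances between inputs, while its rate depends on the intrinsic dimension $d$. Since \eqref{eq:main} is uniform in $\lambda$, the ridge may depend on the data.

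If $\hat w$ has an atom at $h=0$, then $\hat f_0$ may jump at the inputs. Moving that atom to a small $h>0$ gives a continuous minimum-norm interpolant, which converges to $\hat f_0$ in $L^2(\mu)$ as $h\to0$. The conclusion therefore does not depend on discontinuous kernels.
\end{remark}

\subsection{Sketch of the proof}

The complete proof is in Appendices \ref{app:facts}--\ref{app:conc}. Let $L=n^{1/(2s+d)}$ be the optimal frequency cutoff and $\ep=L^{-s}$ the desired accuracy. Put $u=\hat a/|\hat a|$, $z=\xi/|\xi|$ and $\Err=\norm{\hat f_\lambda-\Pi_Lf^*}_{L^2(\vol)}$. The kernel depends on the noise, so the usual bias--variance decomposition is unavailable. We instead prove two inequalities that link $|u-z|$ and $\Err$.

\paragraph{The optimality conditions.}
The function $h\mapsto u'K_hu$ is maximal at every bandwidth that $\hat w$ uses, and we show that its maximum is bounded. Hence the measure $\sum_iu_i\delta_{x_i}$ has energy $O(J^d)$ below each frequency $J$, as white noise does. If the bandwidth $h$ is used, this measure must also carry energy of order $h^{-d}$ near the frequency $1/h$.

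\paragraph{The coefficients follow the noise.}
We pair the equation $(K_{\hat w}+n\lambda I)\hat a=\y$ with $u-z$ and separate the low frequencies. The cutoff applied to $u$ has a polynomial profile, so each bandwidth above $1/L$ contributes a positive term that dominates the Gaussian tail of its correlation with the noise. At bandwidths far below $1/L$, the leading terms cancel because all the kernels have the same diagonal. What remains is an off-diagonal quadratic form in the noise, which is small. This leads to
\[
|u-z|^2\lesssim\ep(\ep+\Err).
\]

\paragraph{From the coefficients to the error.}
The values of an interpolant at the inputs say little about its error elsewhere. The situation changes once the term $\hat a_ik_{\hat w}(x_i,x_i)$ is removed from the value at $x_i$. For the narrow part of the kernel, we show that the inputs then behave like fresh test points, down to bandwidths close to the smallest distance between inputs. This leads to
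\[
\Err\lesssim\ep+|u-z|.
\]
The two inequalities together give $\Err+|u-z|\lesssim\ep$.

\section{An Illustration}\label{sec:toy}

The following calculation explains the mechanism. It is heuristic and is not used in the proofs.

Split $\R^n$ into orthogonal frequency blocks of dimensions $n_j$, and let $\y_j$ be the components of $\y$. Suppose that a kernel matrix acts as a scalar $t_j$ on block $j$. A unit diagonal fixes the trace, so $\sum_jn_jt_j=n$. Under this constraint, $\sum_j|\y_j|^2/t_j$ is smallest when $t_j\propto|\y_j|/\sqrt{n_j}$.

On large blocks containing only noise of variance $\sigma^2$, the $t_j$ take nearly a common value $t_\infty\propto\sigma$. The part $t_\infty I$ of the matrix corresponds to a narrow spike, which a test point does not see. The rest of the kernel multiplies $\y_j$ by
\[
\frac{t_j-t_\infty}{t_j}=1-\frac{\sigma\sqrt{n_j}}{|\y_j|}.
\]
Apart from the positive part, this is block soft thresholding at the noise level. It moves each block by about the size of its own noise, however strong the signal is. KRR with a fixed kernel moves even the lowest block by a fraction of order $\lambda$ of its signal, which is the cause of saturation.

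\section{Conclusion}

The ridge objective does not saturate when it may choose among all radial kernels. Its minimizer adapts to the smoothness, the intrinsic dimension and the noise level at the exact minimax rate, and it still does so when it interpolates.

Our result has three limitations. It holds with high probability rather than in expectation. It requires noise that does not vanish. It also requires a manifold without boundary, because we compare Gaussian kernels with spectral multipliers. We do not know whether a boundary brings saturation back, nor what the exact rate is when only mixtures of Laplace kernels are allowed.

\begin{thebibliography}{99}\small

\bibitem[Argyriou et~al.(2005)]{amp}
A.~Argyriou, C.~A. Micchelli and M.~Pontil. Learning convex combinations of continuously parameterized basic kernels. \emph{COLT}, 2005.

\bibitem[Bauer et~al.(2007)]{bpr}
F.~Bauer, S.~Pereverzev and L.~Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity}, 23, 2007.

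\bibitem[Belkin et~al.(2019)]{brt}
M.~Belkin, A.~Rakhlin and A.~B. Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.

\bibitem[Buchholz(2022)]{buchholz}
S.~Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT}, 2022.

\bibitem[Caponnetto and De~Vito(2007)]{cdv}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.

\bibitem[Chhor et~al.(2024)]{cst}
J.~Chhor, S.~Sigalla and A.~B. Tsybakov. Benign overfitting and adaptive nonparametric regression. \emph{Probab. Theory Related Fields}, 2024.

\bibitem[Eberts and Steinwart(2013)]{es}
M.~Eberts and I.~Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.}, 7, 2013.

\bibitem[Haas et~al.(2023)]{haas}
M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.

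\bibitem[Hohage and Miller(2019)]{hm}
T.~Hohage and P.~Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. \emph{Inverse Problems}, 35, 2019.

\bibitem[H\"ormander(1968)]{hormander}
L.~H\"ormander. The spectral function of an elliptic operator. \emph{Acta Math.}, 121, 1968.

\bibitem[Koltchinskii and Yuan(2010)]{ky}
V.~Koltchinskii and M.~Yuan. Sparsity in multiple kernel learning. \emph{Ann. Statist.}, 38, 2010.

\bibitem[Lanckriet et~al.(2004)]{lanckriet}
G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui and M.~I. Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 5, 2004.

\bibitem[Li et~al.(2023)]{lzl}
Y.~Li, H.~Zhang and Q.~Lin. On the saturation effect of kernel ridge regression. \emph{ICLR}, 2023. arXiv:2405.09362.

\bibitem[Li et~al.(2024)]{lzl2}
Y.~Li, H.~Zhang and Q.~Lin. Kernel interpolation generalizes poorly. \emph{Biometrika}, 111, 2024.

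\bibitem[Long et~al.(2024)]{long}
J.~Long, X.~Peng and L.~Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.

\bibitem[Lu et~al.(2025)]{lu}
W.~Lu, H.~Zhang, Y.~Li and Q.~Lin. On the saturation effects of spectral algorithms in large dimensions. arXiv:2503.00504, 2025.

\bibitem[Medvedev et~al.(2024)]{mvs}
M.~Medvedev, G.~Vardi and N.~Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality. \emph{NeurIPS}, 2024.

\bibitem[Micchelli and Pontil(2005)]{mp}
C.~A. Micchelli and M.~Pontil. Learning the kernel function via regularization. \emph{JMLR}, 6, 2005.

\bibitem[Micchelli et~al.(2016)]{mpwz}
C.~A. Micchelli, M.~Pontil, Q.~Wu and D.-X. Zhou. Error bounds for learning the kernel. \emph{Anal. Appl.}, 14, 2016.

\bibitem[Rakhlin and Zhai(2019)]{rz}
A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.

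\bibitem[Schoenberg(1938)]{schoenberg}
I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.

\bibitem[Stone(1982)]{stone}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.

\bibitem[Tropp(2015)]{tropp}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van~der Vaart and van Zanten(2009)]{vv}
A.~W. van~der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Wenzel(2026)]{wenzel}
T.~Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.

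\bibitem[Ying and Campbell(2010)]{yc}
Y.~Ying and C.~Campbell. Rademacher chaos complexities for learning the kernel problem. \emph{Neural Comput.}, 22, 2010.

\bibitem[Ying and Zhou(2007)]{yz}
Y.~Ying and D.-X. Zhou. Learnability of Gaussians with flexible variances. \emph{JMLR}, 8, 2007.

\bibitem[Zworski(2012)]{zworski}
M.~Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.

\end{thebibliography}

\appendix

\section{Basic facts on Gaussian kernels}\label{app:facts}

From now on, $\norm{\cdot}$ and $\ang{\cdot,\cdot}$ refer to $L^2(\vol)$, and $\norm{\cdot}$ also denotes operator norms. The bracket is also used for the integral of a function against a finite signed measure. Let $\Omega=\sqrt{-\Delta}$. A multiplier $\varphi(\Omega)$ acts on a measure $\nu$ through its coefficients $\ang{\nu,e_i}$. Uniformly in $x\in\X$,
\begin{equation}\label{eq:weyl}
\sum_{\omega_i\le J}e_i(x)^2\asymp J^d\quad(J\ge1),
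\qquad
\int k_h(x,x')\dd\vol(x')\lesssim h^d\quad(h>0).
\end{equation}
The first relation follows from the local Weyl law \citep{hormander}; for bounded $J$ the constant eigenfunction gives the lower bound. The second holds because a Euclidean ball of radius $t$ meets $\X$ in volume $O(t^d)$.

For $h\in(0,\infty]$, put $\bar h=\min(h,1)$ and
\[
T_h\nu=\int k_h(\cdot,x)\dd\nu(x),\qquad
S_h=\pi^{d/2}\,\bar h^{d}\exp(-\bar h^2\Omega^2/4),\qquad
\Lambda_h=1+\bar h\Omega .
\]
The next lemma says that $T_h$ is close to the multiplier $S_h$.

\begin{lemma}\label{lem:psido}
For every $q\ge0$ there is $C_q$ such that, for all $h\in(0,\infty]$,
\[
\norm{\Lambda_h^qS_h\Lambda_h^q}\le C_q\bar h^{d},\qquad
\norm{\Lambda_h^q(T_h-S_h)\Lambda_h^q}\le C_q\bar h^{d+1}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $(1+t)^{2q}e^{-t^2/4}$ is bounded. For $h\ge1$, the second holds because the kernels $k_h$ form a bounded set in $C^\infty(\X\times\X)$.

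For $h\le1$ we use three facts about the class $\Psi^{-\infty}$ of semiclassical pseudodifferential operators on a compact manifold \citep[Chapter 14]{zworski}.
\begin{itemize}
\item For a Schwartz function $\varphi$, the operator $\varphi(-h^2\Delta)$ lies in $\Psi^{-\infty}$ and has principal symbol $\varphi(|\zeta|_x^2)$, where $|\zeta|_x$ is the Riemannian norm of the covector $\zeta$.
\item An element of $\Psi^{-\infty}$ with zero principal symbol lies in $h\Psi^{-\infty}$.
\item An element of $\Psi^{-\infty}$, composed on both sides with integer powers of $1-h^2\Delta$, is bounded on $L^2$ uniformly in $h$.
\end{itemize}
It therefore suffices to show that $h^{-d}T_h$ lies in $\Psi^{-\infty}$ and has principal symbol $\pi^{d/2}e^{-|\zeta|_x^2/4}$.

Away from the diagonal, $k_h$ and its derivatives are $O(h^N)$ for every $N$. By a partition of unity, we need only consider $\chi_1T_h\chi_2$, where the cutoffs are supported in a small chart and $\chi_2=1$ near the support of $\chi_1$. In coordinates, the squared Euclidean distance between the points $x$ and $x-v$ is $v'B(x,v)v$. Here $B$ is smooth and uniformly positive definite, and $B(x,0)$ is the metric. The kernel of $h^{-d}\chi_1T_h\chi_2$ with respect to Lebesgue measure is thus $h^{-d}b_h(x,(x-x')/h)$, where
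\[
b_h(x,v)=\chi_1(x)\,\chi_2(x-hv)\sqrt{\det B(x-hv,0)}\;e^{-v'B(x,hv)v}.
\]
Both $b_h$ and $(b_h-b_0)/h$ are Schwartz in $v$, uniformly in $h$ and together with all their derivatives in $x$. The symbol is the Fourier transform of $b_h$ in $v$. It equals $\chi_1(x)\pi^{d/2}e^{-|\zeta|_x^2/4}$ up to $O(h)$ in every Schwartz seminorm.
\end{proof}

We compare measures with white noise through
\[
[\nu]_J=\sup_{J'\ge J}\,(J')^{-d/2}\norm{\Pi_{J'}\nu},\qquad [\nu]=[\nu]_1 .
\]
By \eqref{eq:weyl}, $[\delta_x]\lesssim1$, so $[\nu]$ is finite for every finite signed measure.

\begin{lemma}\label{lem:mult}
Fix $q\ge0$. Let $\varphi$ be bounded, and put $N=\sup_{\omega\ge0}|\varphi(\omega)|(1+\bar h\omega)^{-q}$. If $R$ is any of $T_h$, $S_h$ and $(T_h-S_h)/\bar h$, then
\[
\norm{\varphi(\Omega)R\nu}\lesssim N\,\bar h^{d/2}[\nu]_{1/\bar h},\qquad
|\ang{\tilde\nu,\varphi(\Omega)R\nu}|\lesssim N\,[\tilde\nu]_{1/\bar h}[\nu]_{1/\bar h}.
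\]
\end{lemma}

\begin{proof}
A dyadic decomposition gives
\[
\norm{\Lambda_h^{-d}\nu}^2\lesssim\sum_{j\ge0}2^{-2dj}\norm{\Pi_{2^j/\bar h}\nu}^2\lesssim\bar h^{-d}[\nu]_{1/\bar h}^2 .
\]
By Lemma~\ref{lem:psido},
\[
\norm{\Lambda_h^d\varphi(\Omega)R\nu}\le N\norm{\Lambda_h^{q+d}R\Lambda_h^d}\,\norm{\Lambda_h^{-d}\nu}\lesssim N\bar h^{d/2}[\nu]_{1/\bar h}.
\]
This implies the first claim. Pairing with $\Lambda_h^{-d}\tilde\nu$ gives the second.
\end{proof}

\begin{lemma}\label{lem:equiv}
For finite signed measures, $[\nu]^2\asymp\sup_{h>0}\ang{\nu,T_h\nu}$.
\end{lemma}

\begin{proof}
Call the supremum $\tau$. Lemma~\ref{lem:mult} gives $\tau\lesssim[\nu]^2$. For $J\ge J_0\ge1$ and $h=1/J$, it also gives
\[
J^{-d}\norm{\Pi_J\nu}^2\lesssim\ang{\nu,S_h\nu}\lesssim\tau+J_0^{-1}[\nu]_{J_0}^2 .
\]
Take the supremum over $J\ge J_0$, and fix $J_0$ large enough to absorb the last term. Then $[\nu]^2\le J_0^d[\nu]_{J_0}^2\lesssim\tau$.
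\end{proof}

\section{Proof of the main theorem}\label{app:proof}

Constants may now depend on $(\X,A,s,\delta)$, and $n$ is large. Put
\[
L=n^{\frac1{2s+d}},\qquad \ep=L^{-s},\qquad \theta=\frac{\min(1,s)}{8(2s+d)},
\]
so that
\begin{equation}\label{eq:scales}
\sqrt n\,\ep=L^{d/2},\qquad n^{8\theta}\le\min(L,1/\ep).
\end{equation}
Define two bandwidths and one frequency by
\[
h_0^d=n^{-2+\theta},\qquad h_1^d=n^{-1+2\theta},\qquad J_1^d=n^{1-\theta}.
\]
Then $h_1L\to0$, $L/J_1\to0$, $h_1J_1=n^{\theta/d}$ and $\sqrt n\,h_0^{d/2}\le\ep$. We write
\[
g=\Pi_Lf^*,\qquad r=(f^*-g)[X],\qquad z=\xi/|\xi|,\qquad E_h=K_h-I,
\]
so that $\y=g[X]+r+|\xi|z$. For $v\in\R^n$, let $\nu_v=\sum_iv_i\delta_{x_i}$. Note that $\ang{\nu_v,f}=v'f[X]$ and $\ang{\nu_v,T_h\nu_v}=v'K_hv$.

All the randomness is handled by the following lemma, which is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:event}
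With probability at least $1-\delta$, the inputs are distinct and the following statements hold.
\begin{enumerate}
\item[(E1)] $|\xi|\asymp\sqrt n$, $\ |\y|\lesssim\sqrt n$, $\ z'\y\gtrsim\sqrt n$ and $\ |r|\lesssim\sqrt n\,\ep$.
\item[(E2)] $[\nu_z]\lesssim1$, and $\norm{\Pi_J\nu_z}^2\gtrsim J^d$ for all $J\ge L$.
\item[(E3)] $\norm{E_h}\lesssim1+n^{1+\theta}h^d$ for $0\le h\le1$.
\item[(E4)] For $h\le h_0$, $|E_hz|\lesssim\ep$ and $|z'E_hz|\lesssim\ep^2$. For $h_0\le h\le1$, $|z'E_hz|\lesssim n^\theta h^{d/2}$.
\item[(E5)] For all $p\in\Pol_{J_1}$, all $t\in\R$ and all finite positive measures $m$ on $[h_0,1]$,
\[
\Big\|p+\int T_h\nu_z\dd m\Big\|\lesssim\frac1{\sqrt n}\Big|p[X]+\int E_hz\dd m+tz\Big|+n^{-\theta/8}\int h^{d/2}\dd m .
\]
\end{enumerate}
\end{lemma}

The rest of this appendix is deterministic. We work on this event and fix $\lambda\in[0,\lambda_n]$ and a minimizer $\hat w$.

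\subsection{The optimality conditions}

The labels are not all equal. Otherwise their common value would be $O(1)$ by (E1), and (E2) would give $z'\y\lesssim1$, contradicting (E1). So $K_{\hat w}+n\lambda I$ is invertible and $\hat a\ne0$. Put
\[
M=|\hat a|,\qquad u=\hat a/M,\qquad m=M\hat w,\qquad \tau=u'K_{\hat w}u,\qquad b=u-z .
\]
Since $u$ and $z$ are unit vectors,
\begin{equation}\label{eq:b}
b'u=-b'z=|b|^2/2 .
\end{equation}
Let $F_h=\sum_iu_ik_h(x_i,\cdot)$. Then $F_h=T_h\nu_u$ for $h>0$, and $F_0$ vanishes almost everywhere. Writing $\hat f=\hat f_\lambda$, we have
\begin{equation}\label{eq:eqn}
\hat f=\int F_h\dd m(h),\qquad \y=\hat f[X]+n\lambda Mu=\int K_hu\dd m(h)+n\lambda Mu .
\end{equation}
Pairing the second equation with $u$ gives
\begin{equation}\label{eq:mass}
M(\tau+n\lambda)\le|\y|\lesssim\sqrt n .
\end{equation}

\begin{lemma}\label{lem:kkt}
We have $u'K_hu\le\tau$ for all $h\in[0,\infty]$, with equality for $m$-almost every $h$. Moreover, $1\le\tau\lesssim1$, $[\nu_u]\lesssim1$ and $M\lesssim\sqrt n$.
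\end{lemma}

\begin{proof}
The derivative of the objective along $(1-t)\hat w+t\delta_h$ at $t=0$ is $\hat a'(K_{\hat w}-K_h)\hat a$, and it must be nonnegative. Hence $u'K_hu\le\tau$. The $\hat w$-average of the left side is $\tau$, so equality holds almost everywhere. Taking $h=0$ gives $\tau\ge1$, and then $M\lesssim\sqrt n$ by \eqref{eq:mass}. Lemma~\ref{lem:equiv} gives $[\nu_u]\lesssim\sqrt\tau$. It remains to bound $\tau$.

By (E2) and Lemma~\ref{lem:equiv}, there is $C_0$ with $z'K_hz\le C_0^2$ for all $h$. Thus $z'K_hu\le C_0\sqrt\tau$. Pairing \eqref{eq:eqn} with $z$ gives
\begin{equation}\label{eq:zy}
\sqrt n\lesssim z'\y\le M(C_0\sqrt\tau+n\lambda).
\end{equation}
If $\lambda\le1/n$, then \eqref{eq:mass} and \eqref{eq:zy} give $\tau\lesssim\sqrt\tau+1$, as required.

Now let $s>d/2$ and $\lambda\le n^{-1/2}$. We may assume $\tau\ge4C_0^2$. The dyadic expansion of $f^*$ converges uniformly to its continuous version, which almost surely agrees with $f^*$ at the inputs. It gives
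\[
|b'f^*[X]|\lesssim[\nu_b]\sum_{j\ge0}2^{j(d/2-s)}\lesssim\sqrt\tau .
\]
By \eqref{eq:b} and \eqref{eq:eqn},
\[
M\tau/2\le M(\tau-C_0\sqrt\tau)\le b'\y\le b'f^*[X]\lesssim\sqrt\tau .
\]
So $M\lesssim\tau^{-1/2}$. Then \eqref{eq:zy} gives $\sqrt n\lesssim1+\sqrt{n/\tau}$, whence $\tau\lesssim1$.
\end{proof}

Call a bandwidth $h$ \emph{active} if $u'K_hu=\tau$. An active bandwidth forces $\nu_u$ to have energy near the frequency $1/h$.

\begin{lemma}\label{lem:band}
There is a constant $\eta\in(0,1)$ such that, for every active $h\in(0,\eta]$,
\[
\ang{\nu_u,\mathbf 1\{\eta<h\Omega\le1/\eta\}\,S_h\nu_u}\ge1/2 .
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:mult} and \ref{lem:kkt}, $\ang{\nu_u,S_h\nu_u}\ge\tau-Ch\ge1-C\eta$. The frequencies $\omega\le\eta/h$ contribute at most $\pi^{d/2}h^d\norm{\Pi_{\eta/h}\nu_u}^2\le C\eta^d$. The frequencies $\omega>1/(\eta h)$ contribute at most $C\eta$, by Lemma~\ref{lem:mult} with $q=1$. Take $\eta$ small.
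\end{proof}

\subsection{The coefficients follow the noise}

Put
\[
\Err=\norm{\hat f-g},\qquad V_1=\int_{[0,h_1]}h^{d/2}\dd m(h).
\]

\begin{prop}\label{prop:coef}
We have $|b|^2\lesssim\ep(\ep+\Err)$ and $V_1\lesssim(\ep+\Err)\log n$.
\end{prop}

\begin{proof}
We use a small constant $\gamma\le\eta$, fixed in Step 2, and a large constant $\kappa\ge1/\gamma$, fixed in Step 3. Define
\[
\chi(\omega)=\min(1,\omega/L)^{2s},\qquad P=I-\chi(\Omega),\qquad \Pi=\Pi_{\kappa L},
\]
and
\[
V=\int_{h\le\gamma/L}h^{d/2}\dd m,\qquad G=\int_{h>\gamma/L}(1+\bar hL)^{-2s}\dd m .
\]
Note that $V_1\le V$, and that $P$ is a contraction with range in $\Pol_L$. Summing Assumption~\ref{as:smooth} over dyadic blocks gives
\[
\norm{g-Pg}\lesssim\sum_{j\ge0}2^{-2sj}(2^{-j}L)^{-s}\lesssim\ep .
\]

\medskip\noindent\emph{Step 1: a basic inequality.}
Let
\[
\Gamma(h)=\ang{\nu_u,F_h-PF_h}-\ang{\nu_z,F_h-\Pi F_h}.
\]
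By \eqref{eq:b} and \eqref{eq:eqn},
\[
b'\hat f[X]\le b'\y=-\tfrac12|\xi||b|^2+b'r+\ang{\nu_u-\nu_z,g}.
\]
Also $\int\Gamma\dd m=b'\hat f[X]-\ang{\nu_u,P\hat f}+\ang{\nu_z,\Pi\hat f}$. Therefore
\[
\tfrac12|\xi||b|^2+\int\Gamma\dd m\le b'r+\ang{\nu_u,g-P\hat f}+\ang{\nu_z,\Pi\hat f-g}.
\]
The functions $g-P\hat f$ and $\Pi\hat f-g$ lie in $\Pol_{\kappa L}$ and have norm $O(\ep+\Err)$. Using (E1), $[\nu_u]+[\nu_z]\lesssim1$ and \eqref{eq:scales}, we get
\begin{equation}\label{eq:basic}
\tfrac12|\xi||b|^2+\int\Gamma\dd m\le CL^{d/2}(\ep+|b|+\Err).
\end{equation}

\medskip\noindent\emph{Step 2: active bandwidths $h\le\gamma/L$.}
At $h=0$ we have $\Gamma(0)=1-z'u\ge0$. Let $h>0$, and put $\tilde\nu=\nu_z-\Pi\nu_z$. Since $k_h$ is positive definite and $h$ is active,
\[
\ang{\tilde\nu,T_h\nu_u}\le\tfrac12\big(\tau+\ang{\tilde\nu,T_h\tilde\nu}\big).
\]
Expand $\ang{\tilde\nu,T_h\tilde\nu}$ and use $z'K_hz=1+z'E_hz$. This gives
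\[
2\Gamma(h)\ge\tau-1-z'E_hz+2\ang{\Pi\nu_z,T_h\nu_z}-\ang{\Pi\nu_z,T_h\Pi\nu_z}-2\ang{P\nu_u,T_h\nu_u}.
\]
The functions $\Pi\nu_z$ and $P\nu_u$ have norm $O(L^{d/2})$. By Lemma~\ref{lem:mult}, replacing $T_h$ by $S_h$ in the last three terms changes them by $O(L^{d/2}h^{1+d/2})$. As $\tau\ge1$ and $S_h$ commutes with $\Pi$,
\[
2\Gamma(h)\ge-z'E_hz+\ang{\Pi\nu_z,S_h\Pi\nu_z}-2\ang{P\nu_u,S_h\nu_u}-CL^{d/2-1}h^{d/2}.
\]
Since $L/\gamma\le\min(\kappa L,1/h)$, (E2) gives
\[
\ang{\Pi\nu_z,S_h\Pi\nu_z}\ge c_1(hL/\gamma)^d,\qquad\text{while}\qquad \ang{P\nu_u,S_h\nu_u}\le C_1(hL)^d .
\]
The constants $c_1$ and $C_1$ do not depend on $\gamma$ or $\kappa$. Fix $\gamma\le\eta$ with $c_1\gamma^{-d}\ge2C_1$, so that these two terms have a nonnegative total. Now apply (E4), $M\lesssim\sqrt n$ and $n^\theta\le L^{1/4}\le L^{d/2-1/4}$ to obtain
\begin{equation}\label{eq:fine}
\int_{h\le\gamma/L}\Gamma\dd m\ge-CL^{d/2}\big(\ep+L^{-1/4}V\big).
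\end{equation}

\medskip\noindent\emph{Step 3: active bandwidths $h>\gamma/L$.}
Put $\psi(h)=(1+\bar hL)^{-2s}$. We have $\chi(\omega)\le\psi(h)(1+\bar h\omega)^{2s}$ for all $\omega\ge0$. Lemma~\ref{lem:mult}, with $q=2s$ and with $q=2s+1$, gives
\[
|\ang{\nu_u,\chi(\Omega)(T_h-S_h)\nu_u}|\le C_2\bar h\,\psi(h),
\]
\[
|\ang{\nu_z,(I-\Pi)T_h\nu_u}|\le C_2(1+\bar h\kappa L)^{-2s-1}\le\frac{C_2}{\kappa\gamma}\,\psi(h),
\]
where $C_2$ does not depend on $\kappa$. The remaining part of $\Gamma(h)$ is $\ang{\nu_u,\chi(\Omega)S_h\nu_u}\ge0$. For $h\le\eta$, Lemma~\ref{lem:band} improves this to
\[
\ang{\nu_u,\chi(\Omega)S_h\nu_u}\ge\tfrac12\chi(\eta/h)\ge\tfrac12\eta^{2s}\psi(h).
\]
Fix $\kappa\ge1/\gamma$ and $h_*\in(0,\eta]$ so that $C_2/(\kappa\gamma)$ and $C_2h_*$ are both at most $\eta^{2s}/8$. For $h\le h_*$ we then have $\Gamma(h)\ge\eta^{2s}\psi(h)/4$. For $h>h_*$ we have $\psi(h)\lesssim L^{-2s}=\ep^2$, and so $\Gamma(h)\ge\eta^{2s}\psi(h)/4-C\ep^2$. Since $M\ep^2\lesssim L^{d/2}\ep$,
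\begin{equation}\label{eq:coarse}
\int_{h>\gamma/L}\Gamma\dd m\ge cG-CL^{d/2}\ep .
\end{equation}

\medskip\noindent\emph{Step 4: the mass of the small bandwidths.}
Let $Q=I-\Pi_L$, so that $\norm{Q\hat f}\le\Err$. Put
\[
\tilde f=\int_{h>0}S_h\nu_u\dd m=\phi(\Omega)\nu_u,\qquad
\phi(\omega)=\pi^{d/2}\int_{h>0}\bar h^de^{-\bar h^2\omega^2/4}\dd m .
\]
Lemma~\ref{lem:mult} with $q=2s+1+d/2$ gives
\[
\norm{Q(\hat f-\tilde f)}\lesssim\int\bar h^{1+d/2}(1+\bar hL)^{-q}\dd m\lesssim L^{-1}V+L^{-1-d/2}G .
\]
Let $\mathcal I=(t/2,t]$ with $t\le\gamma/L$ and $m(\mathcal I)>0$. Choose an active $h\in\mathcal I$. The band $\eta/h<\omega\le1/(\eta h)$ lies above $L$, because $\gamma\le\eta$. On this band $\phi(\omega)\gtrsim t^dm(\mathcal I)$. By Lemma~\ref{lem:band}, the projection of $\nu_u$ on the band has norm at least $ct^{-d/2}$. Hence
\[
t^{d/2}m(\mathcal I)\lesssim\norm{Q\tilde f}.
\]
We can cover $(h_0,\gamma/L]$ by $O(\log n)$ such intervals. The bandwidths $h\le h_0$ contribute at most $Mh_0^{d/2}\lesssim\ep$ to $V$. After absorbing the term $L^{-1}V\log n$, we find
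\begin{equation}\label{eq:V}
V\lesssim\ep+\big(\Err+L^{-1-d/2}G\big)\log n .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{eq:basic}, \eqref{eq:fine} and \eqref{eq:coarse},
\[
\sqrt n\,|b|^2+G\lesssim L^{d/2}\big(\ep+|b|+\Err+L^{-1/4}V\big).
\]
Insert \eqref{eq:V}. On the right, $G$ then has coefficient $O(L^{-5/4}\log n)$ and can be absorbed. The term $L^{d/2}|b|=\sqrt n\,\ep|b|$ is absorbed by Young's inequality. Thus
\[
\sqrt n\,|b|^2+G\lesssim L^{d/2}(\ep+\Err).
\]
This is the first claim. Substituting the bound on $G$ into \eqref{eq:V} gives the second.
\end{proof}

\subsection{From the coefficients to the error}

\begin{prop}\label{prop:err}
We have $\Err\lesssim\ep+|b|+\big(n^{2\theta}|b|+n^{-\theta/8}\big)V_1$.
\end{prop}

\begin{proof}
Let $f_c=\int_{h>h_1}F_h\dd m$, and put
\[
p=\Pi_{J_1}f_c-g\in\Pol_{J_1},\qquad f_{\mathrm{tail}}=f_c-\Pi_{J_1}f_c .
\]
Apply Lemma~\ref{lem:mult} with $\tilde\nu=\delta_x$ and $q=2d/\theta$. It gives
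\[
\sup_x|f_{\mathrm{tail}}(x)|\lesssim M(h_1J_1)^{-q}=Mn^{-2}\lesssim\ep .
\]
Let $M_1=m([0,h_1])+n\lambda M$, which is $O(\sqrt n)$ by \eqref{eq:mass}. In \eqref{eq:eqn}, write $K_h=I+E_h$ for $h\le h_1$, and $u=z+b$. Rearranging gives
\begin{multline}\label{eq:loo}
p[X]+\int_{(h_0,h_1]}E_hz\dd m+(M_1-|\xi|)z\\
=r-M_1b-\int_{[0,h_1]}E_hb\dd m-\int_{[0,h_0]}E_hz\dd m-f_{\mathrm{tail}}[X].
\end{multline}
For $h\le h_1$, (E3) gives $\norm{E_h}\lesssim1+n^{1/2+2\theta}h^{d/2}$. Together with (E1) and (E4), this bounds the norm of the right side of \eqref{eq:loo} by
\[
C\sqrt n\,\big(\ep+|b|+n^{2\theta}|b|V_1\big).
\]
By (E5),
\begin{equation}\label{eq:mainpart}
\Big\|p+\int_{(h_0,h_1]}T_h\nu_z\dd m\Big\|\lesssim\ep+|b|+\big(n^{2\theta}|b|+n^{-\theta/8}\big)V_1 .
\end{equation}
The function $\hat f-g$ differs from the one in \eqref{eq:mainpart} by
\[
f_{\mathrm{tail}}+\int_{[0,h_0]}F_h\dd m+\int_{(h_0,h_1]}T_h\nu_b\dd m .
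\]
The first term has norm $O(\ep)$. By Lemma~\ref{lem:mult}, the second has norm $O(Mh_0^{d/2})=O(\ep)$. For the third, recall that $\norm{f}^2\le\norm{T_h}\,\norm{f}_{\h_{k_h}}^2$ for $f$ in the RKHS of $k_h$, and that $\norm{T_h}\lesssim h^d$. So (E3) gives
\[
\norm{T_h\nu_b}^2\lesssim h^d\,b'K_hb\lesssim h^dn^{3\theta}|b|^2\qquad(0<h\le h_1).
\]
The third term therefore has norm $O(n^{2\theta}|b|V_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We start from the crude bounds $|b|\le2$ and $V_1\le Mh_1^{d/2}\lesssim n^\theta$. Proposition~\ref{prop:err} gives $\Err\lesssim n^{3\theta}$. Proposition~\ref{prop:coef} and \eqref{eq:scales} then give
\[
n^{4\theta}|b|^2\lesssim\ep\,n^{7\theta}\le n^{-\theta}.
\]
Apply Proposition~\ref{prop:err} again, now with the bound on $V_1$ from Proposition~\ref{prop:coef}:
\[
\Err\lesssim\ep+|b|+n^{-\theta/8}(\ep+\Err)\log n .
\]
For large $n$, it follows that
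\[
\Err\lesssim\ep+|b|\lesssim\ep+\sqrt{\ep(\ep+\Err)} .
\]
Hence $\Err\lesssim\ep$ and $|b|\lesssim\ep$. Finally, $\norm{\hat f-f^*}_{L^2(\mu)}\lesssim\Err+\norm{g-f^*}\lesssim\ep$. Neither the event nor the constants depend on $\lambda$ or $\hat w$. \qed

\section{Concentration results}\label{app:conc}

We prove Lemma~\ref{lem:event}. It uses a fixed number of events. Each has probability tending to one, or probability as close to one as we wish once a constant is chosen large. The inputs are almost surely distinct because $\mu$ has a density.

If the $W_{ij}$ depend only on $X$, then conditioning on $X$ and using Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:chaos}
\E\Big(\sum_{i\ne j}\xi_i\xi_jW_{ij}\Big)^2\lesssim\sum_{i\ne j}\E W_{ij}^2 .
\end{equation}

\subsection{Proof of (E1)--(E3)}

Chebyshev's inequality gives $|\xi|^2\asymp n$ and $|\xi'f^*[X]|\lesssim\sqrt n$. Markov's inequality gives $|f^*[X]|^2\lesssim n$ and $|r|^2\lesssim n\ep^2$. Since $z'\y=|\xi|+z'f^*[X]$, (E1) follows.

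For (E2), let $\Pi_J(x,x')=\sum_{\omega_i\le J}e_i(x)e_i(x')$. Then
\[
\norm{\Pi_J\nu_\xi}^2=\sum_i\xi_i^2\,\Pi_J(x_i,x_i)+\sum_{i\ne j}\xi_i\xi_j\,\Pi_J(x_i,x_j).
\]
By \eqref{eq:weyl}, the first sum is of order $J^d|\xi|^2$. By \eqref{eq:chaos}, the second has second moment $O(n^2\dim\Pol_J)=O(n^2J^d)$. It therefore exceeds $tnJ^{3d/4}$ in absolute value with probability $O(t^{-2}J^{-d/2})$. These probabilities are summable over $J=1,2,4,\dots$. Taking $t$ to be a large constant proves both parts of (E2) for dyadic $J$, since $L\to\infty$. Monotonicity extends them to the other values of $J$.

For (E3), it suffices to bound the row sums of $E_h$. Given $x_i$, the sum $\sum_{j\ne i}k_h(x_i,x_j)$ has independent terms in $[0,1]$ and mean at most $Cnh^d$. By Chernoff's inequality, it exceeds $t\ge eCnh^d$ with probability at most $(eCnh^d/t)^t$. For $t=C'(1+n^{1+\theta}h^d)$ with $C'\ge\max(eC,2/\theta)$, this probability is at most $n^{-2}$. Take a union bound over $i$ and over a geometric grid of $O(\log n)$ bandwidths from $h_0$ to $1$. Row sums increase with $h$ and $n^{1+\theta}h_0^d\le1$, so the bound extends to all $h\in[0,1]$.

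\subsection{Uniformity in the bandwidth and proof of (E4)}

For a $C^1$ function $Z$ on $[h_0,1]$ with values in a Hilbert space, the one-dimensional Sobolev inequality in the variable $\log h$ reads
\begin{equation}\label{eq:sob}
\sup_h\norm{Z(h)}^2\lesssim\int_{h_0}^1\big(\norm{Z(h)}^2+\norm{h\partial_hZ(h)}^2\big)\frac{\mathrm dh}{h}.
\end{equation}
Our processes are linear in $h^{-d/2}k_h$. Applying $h\partial_h$ replaces $k_h$ by another symmetric function bounded in absolute value by $Ck_{2h}$. The second-moment estimates below use only such a bound, so they hold for the derivatives too. Thus a uniform bound on the second moment gives a bound on the expected squared supremum, at the cost of a factor $\log n$ for each bandwidth variable.

By \eqref{eq:chaos} and \eqref{eq:weyl}, the process $\xi'E_h\xi/(nh^{d/2})$ has bounded second moment. Its supremum over $[h_0,1]$ is therefore at most $n^\theta$ with probability tending to one. This proves the second part of (E4).

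For $h\le h_0$, put $Y=\sum_{i\ne j}k_{h_0}(x_i,x_j)\xi_j^2$. Markov's inequality gives $Y\lesssim n^2h_0^d=n^\theta$. The entries of $E_h$ are nonnegative and at most those of $E_{h_0}$, whose row sums are $O(1)$. Hence $|\xi'E_h\xi|\le Y$ and, by the Cauchy--Schwarz inequality, $|E_h\xi|^2\lesssim Y$. Since $n^{\theta-1}\le\ep^2$, the first part of (E4) follows.

\subsection{Proof of (E5)}

Write $\ang{v,\tilde v}_n=v'\tilde v/n$, and let $\ang{\cdot,\cdot}_\mu$ be the inner product of $L^2(\mu)$. Define
\[
U_h=\frac{E_h\xi}{\sqrt{nh^d}}\in\R^n,\qquad
\tilde U_h=\frac{T_h\nu_\xi}{\sqrt{nh^d}}\in L^2(\mu).
\]
The $i$th entry of $U_h$ is the value of $\tilde U_h$ at $x_i$ with the $i$th term removed.

\begin{lemma}\label{lem:gram}
With probability tending to one, the following holds for all $h,h'\in[h_0,1]$ and all $p,\tilde p\in\Pol_{J_1}$ of norm at most one. Each of the differences
\[
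\ang{p[X],\tilde p[X]}_n-\ang{p,\tilde p}_\mu,\qquad
\ang{U_h,p[X]}_n-\ang{\tilde U_h,p}_\mu,\qquad
\ang{U_h,U_{h'}}_n-\ang{\tilde U_h,\tilde U_{h'}}_\mu
\]
is at most $n^{-\theta/4}$ in absolute value.
\end{lemma}

\begin{proof}
\emph{First difference.} The vector $(e_i(x))_{\omega_i\le J_1}$ has squared norm $O(J_1^d)$, and its second-moment matrix under $\mu$ has norm at most $A$. The matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp} bounds the deviation of the empirical second-moment matrix by $C(J_1^d\log n/n)^{1/2}$ with probability at least $1-1/n$. This is $o(n^{-\theta/4})$.

\emph{Second difference.} It equals $(nh^d)^{-1/2}\sum_j\xi_jW_j(p)$, where
\[
W_j(p)=\frac1n\sum_{i\ne j}k_h(x_i,x_j)p(x_i)-\int k_h(x,x_j)p(x)\dd\mu(x).
\]
Conditioning on $x_j$ gives
\[
\E W_j(p)^2\lesssim\frac1n\iint k_h(x,x')^2p(x)^2\dd\mu(x')\dd\mu(x)\lesssim\frac{h^d}{n}\norm{p}^2 .
\]
The squared supremum over $p$ is a sum over an orthonormal basis of $\Pol_{J_1}$. Its expectation is therefore $O(J_1^d/n)=O(n^{-\theta})$.

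\emph{Third difference.} It equals $n^{-1}(hh')^{-d/2}\sum_{j,l}\xi_j\xi_lW_{jl}$, where
\[
W_{jl}=\frac1n\sum_{i\notin\{j,l\}}k_h(x_i,x_j)k_{h'}(x_i,x_l)-\int k_h(x,x_j)k_{h'}(x,x_l)\dd\mu(x).
\]
For $j\ne l$, conditioning on $(x_j,x_l)$ gives
\[
\E W_{jl}^2\lesssim\frac1n\,\E\int k_h(x,x_j)^2k_{h'}(x,x_l)^2\dd\mu(x)\lesssim\frac{(hh')^d}{n}.
\]
By \eqref{eq:chaos}, the terms with $j\ne l$ contribute $O(1/n)$ to the second moment of the difference.

For the diagonal terms, put $\ell=\min(h,h')$, $H=k_hk_{h'}$ and $\bar H(x')=\int H(x,x')\dd\mu(x)$. By \eqref{eq:weyl}, the integrals of $|H|$ and $H^2$ in either variable are $O(\ell^d)$. We have
\[
\sum_j\xi_j^2W_{jj}=\frac1n\sum_{i\ne j}\xi_j^2\big(H(x_i,x_j)-\bar H(x_j)\big)-\frac1n\sum_j\xi_j^2\bar H(x_j).
\]
Each summand of the double sum has mean zero and second moment $O(\ell^d)$. Its conditional expectation is zero given observation $j$, and is $O(\ell^d)$ given observation $i$. The variance formula for $U$-statistics then bounds the second moment of the double sum by $C(n^2\ell^d+n^3\ell^{2d})$. The last term in the display has second moment $O(\ell^{2d})$. After normalization, the diagonal terms contribute at most
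\[
C\,\frac{\ell^d+n\ell^{2d}}{n^2(hh')^d}\lesssim\frac1{n^2h_0^d}+\frac1n\lesssim n^{-\theta}.
\]

Applying \eqref{eq:sob} in each bandwidth variable bounds the expected squared suprema of the last two differences by $Cn^{-\theta}\log^2n$. Markov's inequality completes the proof.
\end{proof}

Now fix $p$, $t$ and $m$ as in (E5). Put
\[
F=\int T_h\nu_z\dd m,\qquad v=\int h^{d/2}\dd m .
\]
By (E2) and Lemma~\ref{lem:mult}, $\norm{F}\lesssim v$. By (E1), $E_hz$ and $T_h\nu_z$ equal $U_h$ and $\tilde U_h$ multiplied by the same factor, which is of order $h^{d/2}$. The cross terms with $z$ are controlled by (E2) and (E4):
\[
|z'p[X]|\lesssim J_1^{d/2}\norm p=n^{(1-\theta)/2}\norm p,\qquad
\Big|\int z'E_hz\dd m\Big|\lesssim n^\theta v .
\]
Expanding the square and applying Lemma~\ref{lem:gram}, we obtain
\[
\frac1n\Big|p[X]+\int E_hz\dd m+tz\Big|^2\ge\norm{p+F}_{L^2(\mu)}^2+\frac{t^2}n-Cn^{-\theta/4}\Big(\norm p^2+v^2+\frac{t^2}n\Big).
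\]
Finally, $\norm p\le\norm{p+F}+Cv$ and $\norm{p+F}^2\le A\norm{p+F}_{L^2(\mu)}^2$. For large $n$, the right side is thus at least $c\norm{p+F}^2-Cn^{-\theta/4}v^2$. This is (E5), and Lemma~\ref{lem:event} is proved. \qed

\end{document}
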